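\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{application}{Application}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MMS}{\mathrm{MMS}}

\title{On Truthful Mechanisms without Neutrality:\\ Approximate Fairness for Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms that allocate $m$ indivisible goods to $n$ strategic agents without payments, when goods may be discarded. Babaioff and Manaker Morag proved that a truthful, non-bossy, and neutral mechanism acts as a serial-quota mechanism on strict valuations. For fixed $n$, it therefore guarantees only an $O(1/m)$ fraction of the maximin share (MMS), even to additive agents. Is truthfulness itself responsible for this loss?

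We show that it is not, even far beyond additive valuations. We give a deterministic polynomial-time mechanism that is truthful for all monotone valuations and allocates an interval of goods to each agent. For subadditive valuations it is $\frac12$-EFX, and each agent receives an $\Omega(1/(n\log^3 m))$ fraction of her value for all but at most $n-1$ of the goods, and hence of her MMS. For every fixed $n$, the loss thus drops from linear to polylogarithmic in $m$.

We also prove two impossibility results for submodular valuations. For two agents, a truthful and neutral mechanism guarantees only $O(m^{-1/4})$ of the MMS, even if it is bossy. Among truthful mechanisms that allocate intervals, our MMS guarantee is optimal up to a factor of $O(\log^2 m)$, provided $m$ is at least a suitable polynomial in $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A fair allocation algorithm needs to know the preferences of the agents, and the agents may gain by misreporting them. When there are no payments, the strongest remedy is a deterministic mechanism in which truthful reporting is a dominant strategy. We call such a mechanism \emph{truthful}. This paper concerns the following question.

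\medskip
\emph{How much fairness can a deterministic truthful mechanism guarantee?}
\medskip

The known answers are discouraging. Suppose that valuations are additive, that each of the first $n-1$ agents picks one good, and that the last agent takes the rest. For $m\ge n+2$ goods, this guarantees a $1/\lfloor (m-n+2)/2\rfloor$ fraction of the maximin share (MMS) \cite{ABM16}. Amanatidis, Birmpas, Christodoulou and Markakis \cite{ABCM17} showed that nothing better is possible for two agents if all goods must be allocated.

Babaioff and Manaker Morag \cite{BM24} reached the same bound for any number of agents, with discarding allowed, under two further axioms. A mechanism is \emph{non-bossy} if no agent can change the bundles of the others while keeping her own. It is \emph{neutral} if it makes no use of the names of the goods. They proved that a truthful mechanism with both properties is a \emph{serial-quota} mechanism: the agents pick fixed numbers of goods in a fixed order. Their theorem holds on the strict valuations in each of the additive, submodular, XOS, and subadditive classes. They asked whether the fairness impossibility survives the removal of either axiom.

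Subsequent work has obtained good guarantees by turning to lotteries and to truthfulness in expectation \cite{BT25,BFM26,MTW26}. Those mechanisms rely on additivity, under which an agent's expected value depends only on her probability of receiving each good. We stay with deterministic mechanisms, and we do not assume additivity.

\subsection{Our Main Result: A Truthful Mechanism for Monotone Valuations}

Number the goods $1,\ldots,m$, and call a set of consecutive goods an \emph{interval}. Throughout the paper $m\ge n\ge2$ and $L=\lceil\log_2m\rceil$.

\begin{theorem}\label{thm:main}
There is a deterministic truthful mechanism for $n$ agents with arbitrary monotone valuations that makes $2m-1$ value queries to each agent, runs in polynomial time, and allocates an interval $A_i$ to each agent $i$. It may leave goods unallocated. For every profile and every agent $i$:
\begin{enumerate}
\item The goods can be partitioned into at most $108\,nL^3$ intervals such that each of them, apart from at most $n-1$ single goods, is worth at most $v_i(A_i)$ to agent $i$.
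\item The bundle of any other agent is either a single good, or a union of two intervals that are each worth at most $v_i(A_i)$ to agent $i$.
\end{enumerate}
\end{theorem}

We have not tried to optimize the constant.

\paragraph{Proof outline.}
Each agent is offered a menu computed from the reports of the others, and she receives her favorite bundle in it. This makes truthfulness immediate. The difficulty is that all agents choose at once. Each menu has to cover nearly all the goods with few bundles, and yet the chosen bundles must never intersect.

Our bundles are the \emph{blocks} obtained by repeatedly halving the set of goods. To compute the menu of agent $j$, we simulate an auction among the other agents. Each of them bids on blocks in her order of preference, until she holds a prescribed total weight. A bid on a block defeats all bids on larger blocks that contain it. The menu of $j$ consists of the blocks that these bids leave open, together with almost all single goods.

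The auction without $j$ and the auction without $i$ can end very differently. Our central lemma, the Anticipation Lemma (Lemma~\ref{lem:anticipation}), shows that the block that $i$ actually chooses is nevertheless one on which she bids in the auction without $j$. So the menu of $j$ can protect the choice of $i$, although that choice depends on the report of $j$.

\subsection{Implications and Limits of Our Main Result}

\subsubsection{Fairness for Subadditive Valuations}

For subadditive valuations, the two parts of Theorem~\ref{thm:main} become a share guarantee and an envy guarantee. The fairness notions are defined in Section~\ref{sec:model}.

\begin{application}\label{app:sub}
For subadditive valuations, the mechanism of Theorem~\ref{thm:main} is $\frac12$-EFX. Moreover, writing $\MM$ for the set of goods, for every agent $i$ there is a set $X_i$ of at most $n-1$ goods such that
\[
v_i(A_i)\ \ge\ \frac{v_i(\MM\setminus X_i)}{108\,nL^3}\ \ge\ \frac{\MMS(v_i,n)}{108\,nL^3}.
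\]
\end{application}

For every $n$, the first inequality gives each agent her proportional share of $\MM\setminus X_i$ up to a factor of $O(\log^3m)$. The factor $n$ in that inequality is needed even without incentives, as identical additive goods show. For the MMS the factor $n$ is a real loss, and the guarantee improves on serial-quota mechanisms when $m$ is large compared to $n\log^3m$. For fixed $n$ the improvement is exponential. We know of no published deterministic truthful mechanism whose guarantee for fixed $n$ is better than order $1/m$ on any of the four classes above.

\subsubsection{Neutrality Must Be Given Up}

Our mechanism uses the numbering of the goods to define its blocks. For two agents, we show that some use of the names is unavoidable. The following result does not assume non-bossiness, and it answers one of the questions of \cite{BM24} for two submodular agents.

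\begin{theorem}\label{thm:neutral}
Let $f$ be a deterministic truthful mechanism for two agents with submodular valuations, which may discard goods. If $f$ is neutral on strict valuations and is $\rho$-MMS for some $\rho\in(0,1]$, then $\rho<5m^{-1/4}$.
\end{theorem}

The MMS does not depend on the names of the goods. Even so, for two submodular agents the best truthful guarantee is polynomially small without names, and at least inverse polylogarithmic with them.

\subsubsection{Near-Optimality among Interval Mechanisms}

For mechanisms that allocate intervals, both the factor $n$ and a logarithmic factor are necessary.

\begin{theorem}\label{thm:interval}
Let $m>40n^3$. Let $f$ be a deterministic truthful mechanism for $n$ agents with submodular valuations, in which every bundle is a possibly empty interval. If $f$ is $\rho$-MMS, then
\[
\rho\le\frac{18}{n\log_3\bigl(m/(40n^3)\bigr)}.
\]
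\end{theorem}

For $m\ge(40n^3)^2$ this is $O(1/(n\log m))$. Theorems~\ref{thm:neutral} and~\ref{thm:interval} also apply to mechanisms for XOS or subadditive valuations, by restricting them to submodular profiles.

\subsubsection{Technical Contributions}

\paragraph{Weights that increase with depth.}
Adding one bidder to an auction can start a long chain of displacements. We do not follow this chain. Instead we give smaller blocks slightly larger weights, so that an agent who undercuts a bid gains more weight than her victim loses. A newcomer needs only as much weight as any incumbent. She therefore cannot strip an incumbent of everything through undercutting, whether directly or through other agents.

\paragraph{Two strengths of bids.}
Ties on the same block are broken by index, and they create no such surplus. To handle them, we treat the last bids of an agent as weak. They protect a block against larger blocks, but they leave the block itself open. A conservation argument, applied to an initial segment of the agents, then keeps the number of blocks held per agent at $O(\log^2m)$, independently of $n$.

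\subsection{Future Work}

Our impossibility results assume either neutrality or interval bundles. We do not prove a matching bound for all truthful mechanisms. In particular, we leave open whether the factor $n$ in the MMS guarantee can be removed by allocating other bundles. It would also be interesting to extend Theorem~\ref{thm:neutral} to three or more agents, where the report of one agent can serve as a naming of the goods for the others.

\subsection{Related Work}

\subsubsection{Truthful Mechanisms without Payments}

The closest works are \cite{ABM16,ABCM17,BM24}, discussed above. The characterization in \cite{BM24} continues those of Svensson \cite{Sve99} and P\'apai \cite{Pap00}. By \cite{ABCM17}, the two-agent case of Application~\ref{app:sub} would be false for large $m$ if discarding were forbidden. Strong deterministic guarantees are known on restricted domains, such as matroid-rank valuations \cite{BEF21}.

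For additive agents and truthfulness in expectation, the MMS fraction guaranteed in every outcome has improved from $1/n$ \cite{BT25} to $\Omega(1/\log n)$ \cite{BFM26} and then to $1/6$ \cite{MTW26}. Constant upper bounds appear in \cite{BF26}.

Several of our tools have well-known origins. Describing a truthful mechanism by menus is the taxation principle \cite{Ham79}. Cole, Gkatzelis and Goel \cite{CGG13} obtain truthfulness for divisible goods by discarding resources, in amounts determined by solving the instance without each agent. Their mechanism scales bundles down fractionally, which is not possible here. Our proof that the simulated auction reaches a least final state is the standard argument for ascending processes \cite{KC82,DGS86}.

\subsubsection{Fair Allocation beyond Additive Valuations}

The MMS is due to Budish \cite{Bud11}, and EFX is studied in \cite{CKM19}. Without incentive constraints, subadditive valuations admit complete $\frac12$-EFX allocations \cite{PR20}, and a recent preprint shows that they admit $\frac19$-MMS allocations \cite{Sub26}. Fair allocation of intervals is studied in \cite{Suk19,Bil22}. For impossibility results on deterministic truthful cake cutting, see \cite{ML17}.

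\section{The Model}\label{sec:model}

There is a set $\MM=\{1,\ldots,m\}$ of goods and a set $\NN=\{1,\ldots,n\}$ of agents.

\subsection{Valuations}

A \emph{valuation} is a function $v:2^{\MM}\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$. All valuations are \emph{monotone}: $v(S)\le v(T)$ whenever $S\subseteq T$. A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$, and \emph{submodular} if $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T$. It is \emph{strict} if distinct sets have distinct values. For a permutation $\pi$ of $\MM$, the valuation $v^\pi$ is defined by $v^\pi(\pi(S))=v(S)$.

\subsection{Mechanisms}

An \emph{allocation} is a tuple $(A_1,\ldots,A_n)$ of disjoint subsets of $\MM$, which need not cover $\MM$. A \emph{mechanism} $f$ for a class of valuations maps each profile $\vec v=(v_1,\ldots,v_n)$ from the class to an allocation $f(\vec v)$.

\begin{definition}[Truthfulness and neutrality]
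A mechanism is \emph{truthful} if $v_i(f_i(v_i,v_{-i}))\ge v_i(f_i(v_i',v_{-i}))$ for all $i$, $v_i$, $v_i'$ and $v_{-i}$. It is \emph{neutral on strict valuations} if $f_i(v_1^\pi,\ldots,v_n^\pi)=\pi(f_i(\vec v))$ for every agent $i$, permutation $\pi$, and profile $\vec v$ of strict valuations.
\end{definition}

\begin{definition}[MMS and EFX]
The \emph{maximin share} $\MMS(v,n)$ is the maximum of $\min_k v(S_k)$ over partitions $(S_1,\ldots,S_n)$ of $\MM$. An allocation is \emph{$\rho$-MMS} if $v_i(A_i)\ge\rho\cdot\MMS(v_i,n)$ for every $i$. It is \emph{$\alpha$-EFX} if $v_i(A_i)\ge\alpha\cdot v_i(A_j\setminus\{g\})$ for all $i\ne j$ and $g\in A_j$. A mechanism has one of these properties if its output has it at every profile.
\end{definition}

\section{A Truthful Mechanism for Monotone Valuations}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. We first set aside a few single goods, and then define the auction and the mechanism. We next prove the Anticipation Lemma, and finally derive feasibility and the two guarantees.

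\subsection{Blocks and Reserved Goods}

The set $\MM$ is a \emph{block} of depth $0$. Every block with at least two goods is split into two intervals whose sizes differ by at most one. These are its \emph{halves}, and they are blocks of depth one greater. There are $2m-1$ blocks, all of depth at most $L$. Any two blocks are nested or disjoint.

The \emph{ranking} of an agent orders the blocks by decreasing reported value. Ties are broken in favor of the larger block, and then from left to right. By monotonicity, every block is ranked before its proper sub-blocks. The mechanism uses only these rankings.

Let agents $1,\ldots,n$ each pick in turn her highest-ranked remaining single good, and let $h_k$ be the good picked by $k$. For each agent $i$, consider a second picking process in which $i$ is skipped, and every other agent takes her two highest-ranked remaining goods (or all that remain). Let $G_i$ be the set of goods taken in this second process. It does not depend on the report of $i$.

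\begin{lemma}\label{lem:reserve}
For all agents $i\neq j$, we have $h_j\in G_i$, $|G_i|\le2(n-1)$, and $|G_i\setminus G_j|\le2$.
\end{lemma}

The routine proof is in Appendix~\ref{apx:main}.

\subsection{The Auction}

To ensure that no agent runs out of bids, we append to each ranking an infinite sequence of \emph{dummy} blocks. A dummy block belongs to the ranking of one agent only, contains no goods, and has depth $0$. By convention it is not a sub-block of any other block and has no proper sub-blocks. The original blocks are called \emph{real}.

Each block $z$ is auctioned in $n$ \emph{lots} $(z,1),\ldots,(z,n)$, each of \emph{weight} $L+\mathrm{depth}(z)$. The lot $(z',t)$ is \emph{below} $(z,t)$ if $z'$ is a proper sub-block of $z$. Lots with different second coordinates are unrelated. We write $w(S)$ for the total weight of a set $S$ of lots, and we set
\[
W=2L,\qquad U=nW,\qquad \Gamma=(4W+6)U,\qquad Q=(W+1)(\Gamma+3U).
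\]
Thus a lot weighs between $L$ and $W$, and the lots of one block weigh at most $U$ together.

The \emph{bid sequence} of an agent lists the lots block by block according to her ranking, with the lots of each block in the order $t=1,\ldots,n$. An additional bidder, numbered $0$, protects the reserved goods.

\begin{definition}[States]
A \emph{state} is a tuple $P=(P_0,P_1,\ldots,P_n)$ of sets of lots. For $k\ge1$, the set $P_k$ is a finite prefix of the bid sequence of agent $k$. The set $P_0$ consists of all lots of the blocks that meet some set $G\subseteq\MM$, called the \emph{reserve} of the state.

A lot is \emph{live} if it lies in $\bigcup_kP_k$ and no lot below it does. A live lot is \emph{held} by the smallest $k$ such that $P_k$ contains it. We write $y_k(P)$ for the total weight held by $k$, and $P\subseteq P'$ if $P_k\subseteq P_k'$ for all $k$.
\end{definition}

Bidder $0$ holds exactly the lots of the single goods in the reserve. Additional bids cannot revive a lot or remove a competitor for it, so we have the following.

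\begin{claim}\label{clm:held}
If $P\subseteq P'$, and a lot of $P_k$ is held by $k$ in $P'$, then it is held by $k$ in $P$.
\end{claim}

The \emph{auction} starts from a given state and has a given set of \emph{active} agents. As long as some active agent $k$ has $y_k<Q$, the smallest such agent \emph{moves}: she adds the next lot of her bid sequence to $P_k$. An agent holds every dummy lot on which she bids. She therefore moves at most $n(2m-1)+\lceil Q/L\rceil$ times, and the auction ends.

\begin{lemma}\label{lem:auction}
Let $P^*$ be the final state of an auction.
\begin{enumerate}
\item Every active agent has $y_k(P^*)\ge Q$, and every agent who moved has $y_k(P^*)<Q+W$.
\item If a state $P'$ contains the initial state, and $y_k(P')\ge Q$ for every active agent $k$, then $P^*\subseteq P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The lower bound in the first part is the stopping rule. By Claim~\ref{clm:held}, a move of $k$ raises $y_k$ by at most $W$, and moves of other agents do not raise it. The upper bound follows by considering the last move of $k$.

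For the second part, suppose that some move leaves $P'$, and consider the first one. It is made by an agent $k$ in a state $P\subseteq P'$ with $P_k=P_k'$. Claim~\ref{clm:held} gives $y_k(P)\ge y_k(P')\ge Q$, so $k$ would not have moved.
\end{proof}

\subsection{The Mechanism}

\begin{definition}[Covering and claiming]
In a state $P$, bidder $k$ \emph{covers} a block $z$ if all lots of $z$ are in $P_k$. An agent $k\ge1$ \emph{claims} $z$ if she covers it, and the lots she holds in blocks that she ranks strictly before $z$ weigh at most $Q-\Gamma$.
\end{definition}

The blocks that an agent covers form an initial segment of her ranking, and so do the blocks that she claims.

\begin{definition}[Open blocks]
In a state $P$, a block $z$ is \emph{closed} to agent $i$ if at least one of the following holds:
\begin{enumerate}
\item[(C1)] $z$ meets the reserve;
\item[(C2)] some agent $k\ne i$ covers a proper sub-block of $z$;
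\item[(C3)] some agent $k$ with $1\le k<i$ claims $z$.
\end{enumerate}
Otherwise $z$ is \emph{open} to $i$.
\end{definition}

\begin{claim}\label{clm:open}
If $P\subseteq P'$ and $z$ is open to $i$ in $P'$, then $z$ is open to $i$ in $P$. In any state, if $i$ holds a lot of $z$, then $z$ is open to $i$.
\end{claim}

\begin{proof}
Conditions (C1) and (C2) persist when the state grows. Suppose that $k$ claims $z$ in $P$. All lots of the blocks she ranks before $z$ are in $P_k$. By Claim~\ref{clm:held}, the weight she holds among them does not increase from $P$ to $P'$. So (C3) persists too.

Now suppose that $i$ holds $(z,t)$. Under (C2) this lot would not be live. Under (C1) or (C3) it would belong to $P_k$ for some $k<i$. Hence $z$ is open to $i$.
\end{proof}

\paragraph{The mechanism.} For each agent $i$, do the following.
\begin{enumerate}
\item Start from the state with reserve $G_i$ in which no agent has bid. Run the auction with active set $\NN\setminus\{i\}$, and let $P^i$ be its final state.
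\item Let the \emph{menu} of $i$ consist of the real blocks that are open to $i$ in $P^i$, and of all single goods other than $h_1,\ldots,h_{i-1}$.
\item Give agent $i$ the block $A_i$ that she ranks highest in her menu.
\end{enumerate}

By Lemma~\ref{lem:reserve} and (C1), an open block contains none of $h_1,\ldots,h_{i-1}$. So the highest-ranked single good in the menu is $h_i$. It follows that either $A_i=\{h_i\}$, or $A_i$ has at least two goods and is open to $i$ in $P^i$.

\subsection{The Anticipation Lemma}

\begin{lemma}[Anticipation Lemma]\label{lem:anticipation}
Let $i\ne j$ be agents. In the state $P^j$, agent $i$ covers $A_i$. If $i<j$, then she also claims $A_i$ in $P^j$.
\end{lemma}

The proof continues the auction without $j$ by letting $j$ enter, while forbidding $i$ to respond. The resulting state contains $P^i$. We show that some block covered by $i$ is still open to her in that state.

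\begin{proof}
Write $P=P^j$. Starting from $P$, enlarge the reserve from $G_j$ to $G_i\cup G_j$, and run the auction with active set $\NN\setminus\{i\}$. Let $P'$ be the final state. Then $P\subseteq P'$ and $P_i'=P_i$. Applying the second part of Lemma~\ref{lem:auction} to the auction that defines $P^i$ gives $P^i\subseteq P'$.

It suffices to find a block $z$ that is open to $i$ in $P'$, and that $i$ covers in $P$ (claims in $P$, when $i<j$). Indeed, such a block is open to $i$ in $P^i$ by Claim~\ref{clm:open}. If it is real then it is in her menu, and if it is a dummy then it follows all real blocks. In both cases $A_i$ is ranked no later than $z$, so $A_i$ is covered (claimed) as well.

\medskip\noindent\emph{Accounting for the weights.}
Let $\Delta_k=y_k(P')-y_k(P)$. Bidder $0$ keeps her lots, and by Lemma~\ref{lem:reserve} she gains the lots of at most two goods. So $\Delta_0\le2U$. By Lemma~\ref{lem:auction}, $\Delta_j\le Q+W$.

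For an agent $k\notin\{i,j\}$ we have $\Delta_k\le W$. If she did not move, this follows from Claim~\ref{clm:held}. If she moved, it follows from $y_k(P)\ge Q$ and $y_k(P')<Q+W$. Since $nW=U$, every set $K\subseteq\{0,\ldots,n\}\setminus\{i\}$ satisfies
\begin{equation}\label{eq:gain}
\sum_{k\in K}\Delta_k\le
\begin{cases}
Q+3U&\text{if }j\in K,\\
3U&\text{if }j\notin K.
\end{cases}
\end{equation}

Call a lot \emph{undercut} if it is live in $P$ but not in $P'$, and let $D$ be the number of undercut lots. Map each undercut lot to a lot below it that is live in $P'$. The image is heavier by at least $1$. Map every other live lot of $P$ to itself.

This map is injective, because distinct live lots of $P$ with the same second coordinate belong to blocks with no common sub-block. Therefore $\sum_{k=0}^n\Delta_k\ge D$.

By Claim~\ref{clm:held}, every lot held by $i$ in $P'$ is held by her in $P$. So $\ell=-\Delta_i$ is exactly the weight of the lots she loses, and \eqref{eq:gain} gives
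\begin{equation}\label{eq:loss}
\ell\le Q+3U-D.
\end{equation}
We also use the following consequence of the tie-breaking rule.
\begin{quote}
$(*)$ For every $a$, a lot held in $P$ by one of the bidders $0,\ldots,a$ is either undercut, or is held in $P'$ by one of these bidders.
\end{quote}

\noindent\emph{Case 1: $i<j$.}
By $(*)$ we have $\sum_{k\le i}\Delta_k\ge-WD$. Applying \eqref{eq:gain} to $K=\{0,\ldots,i-1\}$, which does not contain $j$, gives $\ell\le WD+3U$.

If $D\le\Gamma+3U$, this yields $\ell\le W(\Gamma+3U)+3U=Q-\Gamma$. If $D>\Gamma+3U$, then \eqref{eq:loss} yields the same bound. Thus $\ell\le Q-\Gamma$.

On the other hand, the lots that $i$ holds in $P$ in blocks that she claims in $P$ weigh more than $Q-\Gamma$. To see this, let $z_0$ be the first block she does not claim. If she covers $z_0$, the bound follows from the definition of claiming. If she does not, then she has no bids beyond $z_0$, so she holds at least $Q-U>Q-\Gamma$ before it.

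Hence in $P'$ she still holds a lot of some block that she claims in $P$. By Claim~\ref{clm:open}, this block is open to her in $P'$.

\medskip\noindent\emph{Case 2: $j<i$.}
Assume for contradiction that every block covered by $i$ in $P$ is closed to her in $P'$. Let $S$ be the set of lots that $i$ holds in $P$ in blocks that she covers. At most one block is only partly in $P_i$, so $w(S)\ge Q-U$.

By Claim~\ref{clm:open}, she holds no lot of $S$ in $P'$. Thus $\ell\ge Q-U$, and \eqref{eq:loss} gives $D\le4U$. In particular,
\begin{equation}\label{eq:undercut}
\text{all undercut lots together weigh at most }4UW.
\end{equation}
Let $S'$ be the set of lots of $S$ that are still live in $P'$. Then $w(S')\ge Q-U-4UW>2U$.

The block of each lot of $S'$ is closed to $i$ in $P'$. Since the lot is live, this is because of (C1) or (C3). It cannot be (C1) for all lots of $S'$, as bidder $0$ would then gain more than $2U$. So we may let $a$ be the largest agent smaller than $i$ who claims, in $P'$, the block of some lot of $S'$. Every lot of $S'$ then lies in $P_k'$ for some $k\le a$, and is therefore held in $P'$ by one of the bidders $0,\ldots,a$.

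Let $R$ be the set of lots that $a$ holds in $P'$ in blocks that she does not claim in $P'$. She holds at most $Q-\Gamma$ before her last claimed block, and at most $U$ in that block. Since $y_a(P')\ge Q$, we have $w(R)\ge\Gamma-U$. We need two further properties of $R$.

First, $R\cap S'=\emptyset$. A lot in both sets is held by $a$ in $P'$, so it lies in no $P_k'$ with $k<a$. Its block therefore neither meets the reserve nor is claimed by an agent smaller than $a$. The block is not claimed by $a$, by the definition of $R$. It is not claimed by an agent between $a$ and $i$, by the choice of $a$. So neither (C1) nor (C3) holds for it, which is impossible for a lot of $S'$.

Second, no lot of $R$ is held in $P$ by one of the bidders $0,\ldots,a$. For $k<a$ this holds because $R$ is disjoint from $P_k'\supseteq P_k$. For $a$ herself, take a lot $o\in S'$ whose block she claims in $P'$. Agent $i>a$ holds $o$ in $P$, so $o\notin P_a$. The blocks claimed by $a$ form an initial segment of her ranking, so every lot of $R$ follows $o$ in her bid sequence. Hence $R\cap P_a=\emptyset$.

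We conclude that the bidders $0,\ldots,a$ hold three disjoint sets of lots in $P'$: their lots from $P$ that were not undercut, the set $S'$, and the set $R$. By \eqref{eq:undercut},
\[
\sum_{k\le a}\Delta_k\ \ge\ w(S)+w(R)-4UW\ \ge\ (Q-U)+(\Gamma-U)-4UW\ =\ Q+4U.
\]
As $a<i$, this contradicts \eqref{eq:gain}.
\end{proof}

\subsection{Proving the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Feasibility.} Let $i<j$. If $A_i=\{h_i\}$ and $A_j=\{h_j\}$, the bundles are disjoint. If exactly one of them is a single good, then by Lemma~\ref{lem:reserve} that good lies in the reserve used for the other agent, and (C1) gives disjointness.

Otherwise $A_i$ is open to $i$ in $P^i$, and $A_j$ is open to $j$ in $P^j$. If they intersect then they are nested, and the Anticipation Lemma excludes each possibility.
\begin{itemize}
\item If $A_i\subsetneq A_j$, then $A_j$ is closed to $j$ by (C2), since $i$ covers $A_i$ in $P^j$.
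\item If $A_j\subsetneq A_i$, then $A_i$ is closed to $i$ by (C2), since $j$ covers $A_j$ in $P^i$.
\item If $A_i=A_j$, then $A_j$ is closed to $j$ by (C3), since $i$ claims it in $P^j$.
\end{itemize}

\emph{Truthfulness and running time.} The set $G_i$, the state $P^i$, and the goods $h_1,\ldots,h_{i-1}$ do not depend on the report of $i$. Hence neither does her menu, and she receives a member of it of maximum reported value. So the mechanism is truthful. It queries only the values of the $2m-1$ real blocks, and it runs $n$ auctions with polynomially many moves each.

\emph{The first guarantee.} Let $\CC$ be the family of real blocks covered in $P^i$ by some bidder, including bidder $0$. It is nonempty and closed under passing to larger blocks. A real block that is closed to $i$ in $P^i$ belongs to $\CC$, so all real blocks outside $\CC$ are in her menu.

Let $\lambda$ be the number of minimal blocks of $\CC$. For each minimal block $z$ and each $t$, there is a live lot equal to or below $(z,t)$. These $\lambda n$ lots are distinct, and each weighs at least $L$. By Lemmas~\ref{lem:reserve} and~\ref{lem:auction},
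\[
\lambda nL\ \le\ (n-1)(Q+W)+2(n-1)U\ \le\ (n-1)(Q+3U).
\]
Since $nL=U/2$ and $Q/U=(2L+1)(8L+9)$, we obtain
\[
\lambda\le2(n-1)(16L^2+26L+12)\le108(n-1)L^2.
\]

Start from the block $\MM$, and repeatedly split into halves any current block that belongs to $\CC$ and has at least two goods. Each block that is split contains a minimal block of $\CC$. Each minimal block lies in at most $L$ blocks of size at least two. The process therefore ends with a partition of $\MM$ into at most $1+L\lambda\le108\,nL^3$ blocks.

Every part is outside $\CC$ or is a single good. So every part other than $\{h_1\},\ldots,\{h_{i-1}\}$ is in the menu of $i$, and is worth at most $v_i(A_i)$ to her.

\emph{The second guarantee.} Let $j\ne i$ and $|A_j|\ge2$. Then $A_j$ is open to $j$ in $P^j$, so by (C2) agent $i$ covers neither of its halves in $P^j$. By the Anticipation Lemma she does cover $A_i$ there. She therefore ranks $A_i$ before both halves of $A_j$.
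\end{proof}

\section{Implications for Fair Division}\label{sec:fair}

\begin{proof}[Proof of Application~\ref{app:sub}]
Let $X_i$ be the set of exceptional goods in the first part of Theorem~\ref{thm:main}. The other parts of the partition cover $\MM\setminus X_i$, so subadditivity gives
\[
v_i(\MM\setminus X_i)\le108\,nL^3\cdot v_i(A_i).
\]
Since $|X_i|<n$, every partition of $\MM$ into $n$ sets has a member disjoint from $X_i$. By monotonicity, $\MMS(v_i,n)\le v_i(\MM\setminus X_i)$.

Now let $j\ne i$ and $g\in A_j$. If $A_j$ is a single good, then $v_i(A_j\setminus\{g\})=0$. Otherwise the second part of the theorem and subadditivity give $v_i(A_j\setminus\{g\})\le v_i(A_j)\le2v_i(A_i)$.
\end{proof}

The theorem also gives a share guarantee when valuations have complements.

\begin{application}
In the mechanism of Theorem~\ref{thm:main}, let agent $i$ have an arbitrary monotone valuation. For every partition of $\MM$ into at least $109\,nL^3$ nonempty intervals, she values $A_i$ at least as much as the worst of these intervals.
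\end{application}

\begin{proof}
The partition in Theorem~\ref{thm:main} has fewer than $108\,nL^3$ boundaries between consecutive parts. Each boundary cuts at most one of the given intervals. At most $n-1$ of the given intervals are exceptional single goods. So some given interval lies inside a part that is worth at most $v_i(A_i)$.
\end{proof}

\section{Limits of Neutral Mechanisms and of Interval Mechanisms}\label{sec:limits}

Throughout this section $f$ is a truthful mechanism for submodular valuations. Given the reports $v_{-i}$ of the others, call a set $S$ \emph{obtainable} for agent $i$ if $S\subseteq f_i(v_i',v_{-i})$ for some report $v_i'$. Subsets of obtainable sets are obtainable. By truthfulness and monotonicity, the bundle of $i$ has maximum value among her obtainable sets.

A \emph{list} is a sequence $E_1,E_2,\ldots,E_t$ of nonempty sets of goods that includes every singleton. It orders the sets $S\subseteq\MM$ lexicographically by the vectors
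\[
\bigl(\mathbf 1[E_1\subseteq S],\ldots,\mathbf 1[E_t\subseteq S]\bigr).
\]
We identify the list with the valuation $v(S)=1-2^{-r(S)}$, where $r(S)$ is the number of sets with a smaller vector. Permuting the goods in the list permutes this valuation in the same way. When we specify only the beginning of a list, the rest is arbitrary.

\begin{claim}\label{clm:list}
Every list is a strict submodular valuation. An agent who reports a list receives a superset of her first obtainable entry, if there is one. If $E_1\cup\cdots\cup E_s$ is obtainable, then she receives a superset of this union.
\end{claim}

The proof is in Appendix~\ref{apx:limits}. Exponential representations of this kind are standard; see \cite{CE09}.

\subsection{Neutral Mechanisms}

Let $n=2$, and let $f$ be neutral on strict valuations and $\rho$-MMS, with $\rho>0$. We record two facts.
\begin{enumerate}
\item[(F1)] Against any report, every set $Z$ has an obtainable subset of size at least $\rho\lfloor|Z|/2\rfloor$. In particular, of any two goods at least one is obtainable.
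\item[(F2)] If $S$ is obtainable against a list $v$, then $\pi(S)$ is obtainable against $v^\pi$.
\end{enumerate}
For (F1), apply the MMS guarantee to the additive valuation $S\mapsto|S\cap Z|$. For (F2), let the agent report a list beginning with $S$, and apply neutrality to this strict profile.

The next lemma shows that an agent can deny bundles to her opponent by naming two goods as fallback options.

\begin{lemma}\label{lem:deny}
Suppose that the list $v$ of agent $2$ begins with $E_1,\ldots,E_s,\{g\},\{h\}$, where all of $E_1,\ldots,E_s$ contain a common triple $B$, and $g,h$ are distinct goods outside $B$. Then no triple containing $g$ and $h$ is obtainable for agent $1$ against $v$.
\end{lemma}

\begin{proof}
We use the following observation for both agents. Suppose that a list begins with some entries followed by two distinct singletons, and that the opponent receives both of these goods. Then the owner of the list receives a superset of one of the earlier entries. Indeed, one of the two singletons is obtainable by (F1), and by Claim~\ref{clm:list} neither can be her first obtainable entry.

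Assume for contradiction that a triple $A\supseteq\{g,h\}$ is obtainable against $v$. Let $u$ be any list of agent $1$ that begins with $A$ or with the pair $\{g,h\}$. Against $v$ she receives a superset of this entry, so by the observation agent $2$ receives a superset of $B$. Thus $B$ is obtainable against every such $u$, and $A\cap B=\emptyset$.

Fix distinct $b,b'\in B$, and let $u$ begin with $A,\{b\},\{b'\}$. Let $v'$ be any list of agent $2$ that begins with the pair $\{b,b'\}$. Since $B$ is obtainable against $u$, agent $2$ receives $b$ and $b'$ at the profile $(u,v')$. By the observation, agent $1$ receives a superset of $A$. Thus $A$ is obtainable against every such $v'$.

By (F2), these two conclusions give the following for either agent. If her list begins with a pair, then every triple disjoint from that pair is obtainable for her opponent.

Now take five distinct goods $a,a',c,c',x$. Let the list of agent $1$ begin with $\{a,a'\},\{x\}$, and let that of agent $2$ begin with $\{c,c'\},\{x\}$. Then $\{a,a',x\}$ is obtainable for agent $1$, and $\{c,c',x\}$ is obtainable for agent $2$. By Claim~\ref{clm:list} both receive $x$, a contradiction.
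\end{proof}

We now construct a list for agent $1$ that the fallback options of agent $2$ can steer to almost any good.

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
Assume that $\rho\ge5m^{-1/4}$. As $\rho\le1$, we have $m\ge625$. Put $q=\lceil\sqrt m\,\rceil$ and $t=2\lceil3q/\rho\rceil+2$. Then $q\le1.04\sqrt m$ and $2q+3\le0.1m$, so
\begin{equation}\label{eq:size}
\rho\Bigl\lfloor\frac{m-2q-2}{2}\Bigr\rfloor\ \ge\ 0.45\,\rho m\ \ge\ \frac{11.25\sqrt m}{\rho}\ \ge\ \frac{10q}{\rho}\ \ge\ t+q.
\end{equation}

\emph{The list of agent $1$.} Choose disjoint pairs of goods $T_0,T_1,\ldots,T_q$. Partition the remaining goods into sets $Z_1,\ldots,Z_q$ of size at most $q$. Let $u$ be a list beginning with $E_1,\ldots,E_q$, where
\[
E_s=Z_s\cup T_s\cup T_{s+1}\cup\cdots\cup T_q.
\]
Each $E_s$ has at most $3q$ goods. By (F1) and \eqref{eq:size}, some $C\subseteq Z_1\cup\cdots\cup Z_q$ with $|C|\ge t+q$ is obtainable for agent $2$ against $u$. Fix $x\in C$, and let $s$ be the index with $x\in Z_s$.

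\emph{The list of agent $2$.} Choose distinct goods $b_1,\ldots,b_t,g,h$, and write $B_p=\{b_1,\ldots,b_p\}$. Let $v$ be a list beginning with $B_3,B_4,\ldots,B_t,\{g\},\{h\}$. By (F1), some $Y\subseteq\{b_3,\ldots,b_t\}$ with $|Y|\ge3q$ is obtainable for agent $1$ against $v$. Let $b_p$ be the member of $Y$ with the smallest index.

\emph{The renaming.} Choose a permutation $\pi$ that maps
\begin{itemize}
\item the good $b_p$ to $x$;
\item the set $B_{p-1}$ into $C\setminus Z_s$;
\item some $|E_s|-1$ goods of $Y\setminus\{b_p\}$ onto $E_s\setminus\{x\}$;
\item the pair $\{g,h\}$ onto $T_{s-1}$.
\end{itemize}
Such a permutation exists, because the four sources are disjoint, the four targets are disjoint, $|C\setminus Z_s|\ge t$, and $|Y|\ge|E_s|$.

Consider the profile $(u,v^\pi)$. For $r<s$, the entry $E_r$ contains $T_{s-1}\cup T_s$. By Lemma~\ref{lem:deny}, it is not obtainable for agent $1$. The entry $E_s\subseteq\pi(Y)$ is obtainable by (F2). So agent $1$ receives a superset of $E_s$, which contains $x$.

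The set $\pi(B_p)\subseteq C$ is obtainable for agent $2$, and it is the union of the first $p-2$ entries of her list. So she too receives $x$, a contradiction.
\end{proof}

\subsection{Interval Mechanisms}

We place the agents at random points and let them want goods in opposite directions. This forces the obtainable intervals of some agent to break at many different distances from many other agents.

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $\lfloor n/2\rfloor$ of the agents \emph{face right}, and let the others \emph{face left}. Give each agent $k$ an independent uniformly random position $x_k\in\MM$. If she faces right, her list begins with the singletons $x_k,x_k+1,\ldots,m$. If she faces left, it begins with the singletons $x_k,x_k-1,\ldots,1$. The remaining singletons follow in increasing order.

Put $d=m/(20n^2)$, so $d>2n$. A \emph{length} is a number $\ell=n3^s$, with $s\ge0$ an integer, such that $2\ell\le d$. The number $\sigma$ of lengths is at least $\log_3(m/(40n^3))$. Define the integer intervals
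\[
I_{k,\ell}=
\begin{cases}
[x_k+\ell,\ x_k+2\ell]&\text{if $k$ faces right},\\
[x_k-2\ell,\ x_k-\ell]&\text{if $k$ faces left}.
\end{cases}
\]
Consider the triples $(i,j,\ell)$ in which $i$ and $j$ face opposite ways and $\ell$ is a length. There are $2\lfloor n^2/4\rfloor\sigma\ge4n^2\sigma/9$ of them. Call a triple \emph{intact} if $I_{j,\ell}$ is contained in $\MM$ and is obtainable for $i$. We claim that
\begin{equation}\label{eq:half}
\Pr[(i,j,\ell)\text{ is intact}]+\Pr[(j,i,\ell)\text{ is intact}]\le1.
\end{equation}

Suppose that $j$ faces right, and fix the positions of all agents other than $i$ and $j$. The first event depends only on $x_j$, and it requires $x_j\le m-2\ell$. The second depends only on $x_i$, and it requires $x_i\ge2\ell+1$.

The two events cannot both hold when $x_i=x_j+2\ell$. In that case $I_{j,\ell}$ consists of the first $\ell+1$ goods in the list of $i$, and $I_{i,\ell}$ consists of the first $\ell+1$ goods in the list of $j$. By Claim~\ref{clm:list}, both agents would receive the good $x_j+\ell$. So the numbers of positions satisfying the two events sum to at most $m-2\ell$, which proves \eqref{eq:half}.

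Call the positions \emph{spread} if the $n$ real intervals $[x_k-d,x_k+d]$ are disjoint and lie within $[1,m]$. By a union bound, the probability that they are not spread is at most
\[
\binom n2\frac{5d}{m}+n\cdot\frac{4d}{m}\le\frac{5n^2d}{m}=\frac14.
\]
By \eqref{eq:half}, the expected fraction of triples that are not intact is at least $1/2$. Hence there are spread positions at which this fraction is at least $1/4$. Fix such positions. Some agent $i$ is then the first coordinate of $K\ge n\sigma/9$ triples that are not intact.

The corresponding $K$ intervals $I_{j,\ell}$ lie in $\MM$, are pairwise disjoint, and have more than $n$ goods each. None of them is obtainable for $i$. Let $v(S)$ be the number of these intervals that $S$ meets. This valuation is submodular, and $\MMS(v,n)=K$.

When $i$ reports $v$, she receives an interval that contains none of the $K$ intervals. It therefore meets at most two of them. Thus $\rho\le2/K\le18/(n\sigma)$.
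\end{proof}

\appendix

\section{Missing Proofs from Section~\ref{sec:main}}\label{apx:main}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
By construction, $|G_i|=\min\{m,2(n-1)\}$.

We show by induction on $j\ne i$ that, in the process defining $G_i$, the good $h_j$ has been taken by the end of the turn of $j$. Let $X$ be the set taken before that turn, and suppose that $h_j\notin X$. Every good that $j$ ranks before $h_j$ is one of $h_1,\ldots,h_{j-1}$. By induction, these goods all lie in $X\cup\{h_i\}$. So $h_j$ is among her two highest-ranked goods outside $X$, and she takes it.

For the last assertion, let $G$ be the set taken when all $n$ agents pick two goods each in turn. Let $F_k(X)$ be the union of $X$ with the two highest-ranked goods of $k$ outside $X$, or $\MM$ if fewer than two remain. Then $X\subseteq F_k(X)$, and $X\subseteq X'$ implies $F_k(X)\subseteq F_k(X')$. Skipping an agent can therefore only shrink the final set, so $G_i,G_j\subseteq G$. Hence
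\[
|G_i\setminus G_j|\le|G|-|G_j|=\min\{m,2n\}-\min\{m,2n-2\}\le2.\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:limits}}\label{apx:limits}

\begin{proof}[Proof of Claim~\ref{clm:list}]
All singletons appear in the list. So distinct sets have distinct vectors, and a proper superset has a larger vector. Thus $v$ is strict and monotone, and $v(\emptyset)=0$.

The submodular inequality is an equality for nested sets. If $S$ and $T$ are not nested, then both $r(S)$ and $r(T)$ are at least $r(S\cap T)+1$. Therefore
\[
v(S)+v(T)\ge2-2^{-r(S\cap T)}=1+v(S\cap T)\ge v(S\cup T)+v(S\cap T).
\]

The bundle of the agent has the largest vector among her obtainable sets. No obtainable set contains an entry that is not obtainable. So if $E_s$ is the first obtainable entry, all obtainable sets have zeros in the first $s-1$ coordinates, and the largest vector has a one in coordinate $s$. If $E_1\cup\cdots\cup E_s$ is obtainable, then the largest vector begins with $s$ ones.
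\end{proof}

\end{document}
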